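# A Short Proof of the Directed Transportation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karp, Motwani and Nisan showed that the following transportation problem can be solved in linear time with high probability. There are $n$ sources and $n$ sinks. The edge capacities are i.i.d. on $\{0,1,\dots,K\}$ with mean at least $1+\epsilon$, for constants $K$ and $\epsilon>0$. The supplies and demands, each reduced by a sufficiently large constant, are the row and column sums of a 0/1 matrix. We give a short, self-contained proof of this result, using a different algorithm. A union bound shows that every cut has spare capacity, and a telescoping sum shows that a version of the push-relabel method then stops in $O(n^2)$ time. The algorithm is deterministic, and the probability of failure is exponentially small in $n$. We also deduce their results on undirected transportation and maximum flow in dense random networks with bounded capacities.

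*Key words.* Probabilistic analysis of algorithms, transportation problem, maximum flow problem, push-relabel method.

## 1. Introduction

The central result of Karp, Motwani and Nisan [KMN] is their Directed Transportation Theorem. It concerns bounded random capacities whose mean exceeds 1 by a constant. If the supplies and demands could be met with unit capacities, with a constant amount to spare at each vertex, then with high probability they can be met with the random capacities, and a feasible flow can be found in linear time. We prove this in two stages.

*Stage 1 (Slack).* With high probability, the edges between any $x$ sources and any $y$ sinks have at least $\theta xy$ more capacity than feasibility requires, where $\theta>0$ is a constant.

*Stage 2 (Levels).* On any instance with this much slack, a push-relabel algorithm raises the average source only to a constant level, and spends $O(n)$ time per source per level.

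The rest of this section defines the problem and reviews earlier work. Stage 1 is carried out in §2, and Stage 2 in §3.1 and §3.2. This completes the proof of the main theorem. The other flow problems of [KMN] are treated in §3.3 and §4, and §5 lists some questions.

### 1.1. Problem definitions

**Capacitated Transportation Problem.** We are given a set $S$ of $n$ sources and a set $T$ of $n$ sinks. Source $i$ has supply $a_i$, sink $j$ has demand $b_j$, and the edge directed from $i$ to $j$ has capacity $c_{ij}$. These are nonnegative integers, and $\sum_i a_i=\sum_j b_j$. A *feasible flow* is a matrix $f$ with $0\le f_{ij}\le c_{ij}$ whose *margins* are $(a,b)$, that is, whose row sums are $a$ and whose column sums are $b$.

For $X\subseteq S$ and $Y\subseteq T$ write $\bar X=S\setminus X$, $\bar Y=T\setminus Y$, $a(X)=\sum_{i\in X}a_i$ and $c(X,Y)=\sum_{i\in X,\,j\in Y}c_{ij}$. The same notation applies to other vectors and matrices. Any feasible flow sends at least $a(X)-b(\bar Y)$ units from $X$ to $Y$, which gives the classical cut condition [Ga]. We say that an instance has *slack* $\theta$ if

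$$
c(X,Y)\ \ge\ a(X)-b(\bar Y)+\theta\,|X|\,|Y|\qquad\text{for all }X\subseteq S,\ Y\subseteq T. \tag{1}
$$

**Maximum Flow Problem.** We are given a capacitated graph with sources, sinks and intermediate vertices. The task is to maximize the net flow out of the sources, subject to the capacities and to conservation at the intermediate vertices. If a flow has value equal to the capacity of a cut, then the flow is maximum and the cut is minimum.

Time is measured on a unit-cost RAM. Our inputs have size $\Theta(n^2)$, so linear time means $O(n^2)$. All parameters of the probability distributions called constants are independent of $n$, and the $O$ and $\Omega$ notation may depend on them.

### 1.2. Previous work and main results

Hassin and Zemel [HZ] gave an early linear-time algorithm for transportation problems with random capacities. The theorem considered here is Theorem 4.1 of [KMN], and we know of no later proof of it. The original proof constructs a flow for unit capacities and imitates it twice, once by rows and once by columns. The errors are bounded by means of a particle process (the Interval Theorem) and a random walk. The two imitations are merged by a generalization of the Mendelsohn-Dulmage theorem, and the result is corrected with the random matching algorithm of Angluin and Valiant [AV]. Recent general flow algorithms do not replace this argument. That of Wice [Wi] gives expected time $n^2\log^{O(1)}n$ here, and it does not tell us that the instance is feasible.

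Our algorithm is a variant of the push-relabel method of Goldberg and Tarjan [GT], and is close to the auction algorithm of Bertsekas [Be]. The idea of charging the work to one side of a bipartite network appears in Ahuja, Orlin, Stein and Tarjan [AOST]. Motwani [Mo] showed that expansion makes standard matching and flow algorithms fast on random graphs. Bast, Mehlhorn, Schäfer and Tamaki [BMST] simplified his analysis of matchings, and Naparstek and Leshem [NL] applied it to the auction algorithm. The closest precedent for our analysis is the work of Khosla and Anand [KA] on cuckoo hashing. They obtain linear time for an eviction algorithm by showing that its labels sum to $O(n)$. What we add is the observation that condition (1) holds in the setting of [KMN], and that it bounds the sum of the source labels directly.

Our main result, Theorem 3.1, gives the guarantee of the Directed Transportation Theorem under the same conditions. The theorem in [KMN] is phrased in terms of the authors' own algorithm. We replace that algorithm and make no claim about it. The proof uses no result from [KMN], and not even the max-flow min-cut theorem. It also gives somewhat more:

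- The failure probability is $e^{-\Omega(n)}$ instead of $O(n^{-\gamma})$.
- One event of high probability serves for all permitted supplies and demands.
- The constant $D$ in the hypothesis, left unevaluated in [KMN], is explicit. For $\epsilon\le1$ it may be taken to be $O((K/\epsilon)\log(K/\epsilon))$.

## 2. Preliminaries

### 2.1. Realizable and interior pairs

As in [KMN], a pair $(a,b)$ is *$D$-realizable* if subtracting $D$ from every $a_i$ and every $b_j$ leaves the margins of a 0/1 matrix. It is convenient to work with a fractional version of this notion. Fix constants $K,\mu,\theta,D$, with $K$ and $D$ integers, such that

$$
0<3\theta<\mu\le K,\qquad D\ \ge\ \frac{2K\mu}{\theta}\,\ln\Big(1+\frac{K\mu}{\theta^2}\Big). \tag{2}
$$

Call a pair $(a,b)$ of integer vectors *interior* if it is the pair of margins of a real $n\times n$ matrix $m$ with

$$
D/n\ \le\ m_{ij}\ \le\ \mu-3\theta\qquad\text{for all }i,j.
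$$

The demands of an interior pair are positive. The matrix $m$ plays the part of the solution to the deterministic relaxation in [KMN], but we never compute it.

### 2.2. Slack in random instances

The next lemma is the only probabilistic step in the proof of the main theorem. It uses the exponential moment method of Chernoff [Ch].

**LEMMA 2.1 (Slack Lemma).** *Assume (2). Let the $c_{ij}$ be independent, with values in $\{0,\dots,K\}$ and means at least $\mu$. With probability $1-e^{-\Omega(n)}$, the instance $(c,a,b)$ has slack $\theta$ for every interior pair $(a,b)$.*

PROOF. Write $x=|X|$ and $y=|Y|$. If $m$ shows that $(a,b)$ is interior, then

$$
a(X)-b(\bar Y)=m(X,Y)-m(\bar X,\bar Y)\le(\mu-3\theta)xy-\frac Dn(n-x)(n-y).
$$

It therefore suffices to prove that, with the stated probability, all $X$ and $Y$ satisfy

$$
c(X,Y)\ \ge\ (\mu-2\theta)xy-\frac Dn(n-x)(n-y). \tag{3}
$$

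This is trivial if $xy=0$, so let $x,y\ge1$.

Put $\lambda=2\theta/(K\mu)$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $c_{ij}^2\le Kc_{ij}$,

$$
\mathrm{E}\,e^{-\lambda c_{ij}}\le1-\lambda(1-\lambda K/2)\mu=1-\lambda(\mu-\theta)\le e^{-\lambda(\mu-\theta)}.
$$

Apply Markov's inequality to $e^{-\lambda c(X,Y)}$. The probability that (3) fails for some sets of sizes $x$ and $y$ is at most

$$
P(x,y)=\binom nx\binom ny\exp\Big(-\lambda\theta xy-\frac{\lambda D}{n}(n-x)(n-y)\Big).
$$

This expression is symmetric in $x$ and $y$, so we may assume $\binom nx\le\binom ny$.

*Case 1* $[x>n/2]$. Here $P(x,y)\le(n^2e^{-\lambda\theta n/2})^y=e^{-\Omega(n)}$.

*Case 2* $[1\le x\le n/2]$. By the binomial theorem,

$$
P(x,y)\le\Big[\binom ny e^{-\lambda\theta y/2}\,e^{-\lambda D(n-y)/4}\Big]^2\le\big(e^{-\lambda\theta/2}+e^{-\lambda D/4}\big)^{2n}.
$$

Let $u=\lambda\theta/2$. Then $e^{-u}<1/(1+u)$, while the bound on $D$ in (2) says exactly that $e^{-\lambda D/4}\le u/(1+u)$. So the base of the last power is a constant less than 1.

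Summing over the $n^2$ choices of $(x,y)$ completes the proof. □

## 3. The directed transportation problem

Consider instances with the following properties, where $K>1$ and $\epsilon>0$ are constants.

(a) There is an edge directed from each source to each sink.

(b) $|S|=|T|=n$.

(c) The capacities are independent and take values in $\{0,1,\dots,K\}$.

(d) Each capacity has mean at least $1+\epsilon$.

(e) The pair $(a,b)$ is $(D+1)$-realizable, where $D$ is an integer constant satisfying (2) with $\mu=1+\epsilon$ and $\theta=\epsilon/4$.

These are the conditions of [KMN, §4], except that the capacities need not be identically distributed.

**THEOREM 3.1 (Directed Transportation Theorem).** *Under conditions (a)–(d), the following holds with probability $1-e^{-\Omega(n)}$. For every pair $(a,b)$ satisfying (e), the Pointer Algorithm below finds an integral feasible flow in $O(n^2)$ time.*

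### 3.1. The Pointer Algorithm

Assume that all demands are positive. Source $i$ owns $a_i$ *tokens*, and sink $j$ has $b_j$ *slots*, each able to hold one token. Tokens not in slots are kept on a stack. The flow $f_{ij}$ is the number of tokens of $i$ in slots of $j$.

Every vertex has a *pointer* that moves around a fixed cyclic list. The list of a source consists of the $n$ sinks, and the list of a sink consists of its own slots. A vertex *passes* an entry when it advances its pointer from that entry to the next. The *level* $h_v$ of a vertex $v$ is the number of full revolutions its pointer has made, so levels start at 0 and never decrease. The level of a token is the current level of its owner.

**The Pointer Algorithm.**

*Step (1).* Put all tokens on the stack, and put each pointer at the start of its list.

*Step (2).* While the stack is not empty, let $i$ be the owner of the top token, let $j$ be the sink at the pointer of $i$, and make one of two *moves*.

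> *Step (2.1).* If $f_{ij}=c_{ij}$ or $h_i<h_j$, then $i$ passes $j$.
>
> *Step (2.2).* Otherwise, examine the slot at the pointer of $j$. If it is empty or holds a token of level less than $h_j$, put the top token in it and return the displaced token, if any, to the stack. In any event, $j$ then passes the slot.

*Step (3).* Output $f$.

Each move takes constant time and advances exactly one pointer. No move violates a capacity. There are as many slots as tokens, so if the stack becomes empty then $f$ is a feasible flow. It remains to count the moves.

### 3.2. Analysis of the Pointer Algorithm

The three lemmas of this subsection involve no probability.

**LEMMA 3.1.** *The following statements hold between moves.*

(i) *If $i$ is a source, $j$ is a sink and $h_i>h_j$, then $f_{ij}=c_{ij}$.*

(ii) *A slot that has been passed $r\ge1$ times holds a token of level at least $r-1$.*

PROOF. (i) Let $k$ be the present level of $j$. Source $i$ has made a full revolution at level $k$, in the course of which it passed $j$. The level of $j$ was then at most $k$, so the edge was saturated. Ever since, the level of $i$ has been at least $k$ and that of $j$ at most $k$. Hence $j$ has displaced no token of $i$.

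(ii) When the slot was passed for the $r$th time, its sink began the move at level $r-1$. Step (2.2) leaves a token of at least that level in the slot, whether it is the old token or the new one. The slot has not been touched since. □

**LEMMA 3.2.** *Suppose that the capacities are at most $K$ and the instance has slack $\theta>0$. As long as the stack is not empty,*

$$
\sum_{i\in S}(h_i+1)\le Kn/\theta .
$$

PROOF. For $k\ge0$ let

$$
X_k=\{i\in S:h_i\ge k\},\qquad Y_k=\{j\in T:h_j\le k\}.
$$

Some slot is empty. By Lemma 3.1(ii) it has never been passed, so its sink has level 0. Thus no $Y_k$ is empty.

By Lemma 3.1(i), all edges from $X_{k+1}$ to $Y_k$ are saturated. Every slot of a sink in $\bar Y_k$ has been passed at least $k+1$ times, so by Lemma 3.1(ii) it holds a token owned by a member of $X_k$. Counting the tokens of $X_k$ gives

$$
a(X_k)\ge c(X_{k+1},Y_k)+b(\bar Y_k).
$$

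Combining this with (1) for the sets $X_k$ and $Y_k$, we get

$$
\theta\,|X_k|\,|Y_k|\ \le\ c(X_k,Y_k)-c(X_{k+1},Y_k)\ \le\ K\big(|X_k|-|X_{k+1}|\big)\,|Y_k|.
$$

Divide by $|Y_k|$ and sum over $k\ge0$. The left side becomes $\theta\sum_i(h_i+1)$, and the right side telescopes to $Kn$. □

**LEMMA 3.3.** *Suppose that the demands are positive, the capacities are at most $K$, and the instance has slack $\theta>0$. Then the Pointer Algorithm finds an integral feasible flow in at most $\lceil K(K+1)n^2/\theta\rceil$ moves. For constant $K$ and $\theta$ it takes $O(n^2)$ time.*

PROOF. Consider any moment at which the stack is not empty. The pointer of source $i$ has advanced fewer than $n(h_i+1)$ times. Charge each advance of a sink's pointer to the token now lying in the slot that was passed. By Lemma 3.1(ii) this token exists, and a token of $i$ is charged at most $h_i+1$ times. Source $i$ has at most $Kn$ tokens in slots. So the number of moves made so far is less than

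$$
(n+Kn)\sum_{i\in S}(h_i+1)\ \le\ K(K+1)n^2/\theta,
$$

by Lemma 3.2. This proves the bound on the moves. Step (1) takes $O(Kn^2)$ time, since (1) gives $a(S)\le c(S,T)\le Kn^2$. □

PROOF OF THEOREM 3.1. Let $M$ be the 0/1 matrix provided by (e), and put $m_{ij}=M_{ij}+(D+1)/n$. The margins of $m$ are $(a,b)$. For $n\ge4(D+1)/\epsilon$ we have

$$
D/n\le m_{ij}\le1+\epsilon/4=\mu-3\theta.
$$

So every pair satisfying (e) is interior, and Lemmas 2.1 and 3.3 apply. □

If the algorithm is stopped after the number of moves given in Lemma 3.3, it takes $O(n^2)$ time on the exceptional capacity matrices as well.

### 3.3. Application to the directed max-flow problem

Consider a network with a source $s$, a sink $t$ and intermediate vertices $1,\dots,n$, satisfying these conditions.

(a) The edge $(s,i)$ has capacity $a_i$, and the edge $(i,t)$ has capacity $b_i$.

(b) The capacities $c_{ij}$ of the edges $(i,j)$, $i\ne j$, are independent, with values in $\{0,\dots,K\}$ and means at least $1+\epsilon$, for constants $K$ and $\epsilon>0$.

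(c) The pair $(a,b)$ is the pair of margins of a nonnegative integer matrix $M$ whose off-diagonal entries are 0 or 1.

Theorem 4.5 of [KMN] assumes (c) for the pair obtained by subtracting $D+1$ from each entry. That implies (c), since $D+1$ can be added to the diagonal of $M$.

**THEOREM 3.2 (Directed Max-Flow Theorem).** *Under conditions (a)–(c), with probability $1-e^{-\Omega(n)}$, a flow saturating all edges at $s$ and at $t$ can be found in $O(n^2)$ time. In particular, the cuts isolating $s$ and $t$ are then minimum.*

PROOF. We need a flow among the intermediate vertices with net outflow $d_i=a_i-b_i$ at each $i$. Take $\mu$, $\theta$ and $D$ as in Theorem 3.1. Form a transportation instance with capacities $c_{ij}$, where $c_{ii}=K$, and with

$$
a_i'=\lceil(n+d_i)/2\rceil+D,\qquad b_i'=a_i'-d_i .
$$

Let $m_{ij}=(1+M_{ij}-M_{ji})/2+D/n$, and add a further $1/2$ to $m_{ii}$ whenever $n+d_i$ is odd. Then $m$ has margins $(a',b')$, and its entries lie in $[D/n,\,1+D/n]$. So $(a',b')$ is interior for large $n$.

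With the stated probability, Lemmas 2.1 and 3.3 give a feasible flow $f$ in $O(n^2)$ time. It satisfies $\sum_j f_{ij}-\sum_j f_{ji}=a_i'-b_i'=d_i$. Discarding its diagonal gives the required flow. □

## 4. The undirected transportation problem

We now let flow cross an edge in either direction. Supplies and demands are interpreted as net outflows and net inflows, and may be negative. The conditions are as follows.

(a) $|S|=|T|=n$. Each edge between $S$ and $T$ is present independently with constant probability $p>0$, and has capacity 1 if present.

(b) The $a_i$ and $b_j$ are integers of absolute value at most $pn/10$, and $\sum_i a_i=\sum_j b_j$.

Theorem 3.1 of [KMN] treats nonnegative supplies and demands that are $O(n/\sqrt{\log n})$, so it is covered by (b).

In this section we use Hoeffding's inequality [Ho]: if $Z$ is a sum of $r$ independent variables with values in $[-1,1]$, then $\mathrm{Prob}[\,|Z-\mathrm EZ|\ge z\,]\le2e^{-z^2/(2r)}$ for all $z>0$.

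**THEOREM 4.1 (Undirected Transportation Theorem).** *Under condition (a), with probability $1-e^{-\Omega(n)}$, an integral feasible flow can be found in $O(n^2)$ time for every pair $(a,b)$ satisfying (b).*

PROOF. Let $A$ be the 0/1 matrix recording which edges are present. We want a matrix $g$ with margins $(a,b)$ and $|g_{ij}|\le A_{ij}$. Equivalently, $f=g+A$ must be a feasible flow for the directed instance

$$
c=2A,\qquad a_i'=a_i+\deg(i),\qquad b_j'=b_j+\deg(j).
$$

By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ every degree is within $pn/10$ of $pn$. Then all $a_i'$ and $b_j'$ lie in $[0.8pn,\,1.2pn]$. The matrix $m_{ij}=a_i'b_j'/a'(S)$ has margins $(a',b')$, and its entries lie in $[0.5p,\,1.8p]$.

Take $K=2$, $\mu=2p$, $\theta=p/15$, and $D$ as in (2). For large $n$ the pair $(a',b')$ is interior. It depends on $c$, but Lemma 2.1 covers all interior pairs at once. Lemma 3.3 finishes the proof. □

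### 4.1. The undirected max-flow problem

Consider an undirected graph on $V=S\cup I\cup T$, where $|S|=|T|=r\le n=|I|$. Each edge is present independently with constant probability $p>0$, and has capacity 1 if present. The next result contains Theorems 3.2 and 3.3 of [KMN]. The reduction to a flow inside $I$ is theirs.

**THEOREM 4.2 (Undirected Max-Flow Theorem).** *In this model, with probability $1-e^{-\Omega(n)}$, the smaller of the cuts $(S,V\setminus S)$ and $(V\setminus T,T)$ is minimum, and a maximum flow can be found in $O(n^2)$ time.*

PROOF. By symmetry we may suppose that $c(S,I)\le c(I,T)$. Saturate all edges from $S$ to $V\setminus S$. For $v\in I$ let $\Delta_v=c(S,v)-c(v,T)$, so that $\sum_v\Delta_v\le0$. Raise the negative values among the $\Delta_v$, never above zero, to obtain integers $\delta_v$ with sum zero. Then $0\le c(S,v)-\delta_v\le c(v,T)$, so we can send $c(S,v)-\delta_v$ units from $v$ to $T$. It remains to find a flow inside $I$ with net outflow $\delta_v$ at each $v$.

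By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ every $v\in I$ has $|\delta_v|\le|\Delta_v|\le pn/30$ and has at least $pn/30$ neighbors in $I$. If $n$ is odd, meet the requirement of the last vertex $w$ by using $|\delta_w|$ of its edges inside $I$, and delete $w$. This changes each remaining requirement by at most 1, and their sum is still zero.

Split the remaining vertices into two halves, fixed in advance, of size $\lfloor n/2\rfloor$. Apply Theorem 4.1 with supplies $\delta_v$ on one half and demands $-\delta_v$ on the other. Its condition (b) holds because $pn/30+1\le p\lfloor n/2\rfloor/10$ for large $n$. The value of the resulting flow is the capacity of $(S,V\setminus S)$. □

## 5. Further work

*Sparse graphs.* The Pointer Algorithm lets each source scan all $n$ sinks, which is affordable only for dense inputs. It would be useful to find a form of condition (1) that gives time linear in the number of edges when the edge probability tends to zero.

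*The constant $D$.* We have not determined the least $D=D(K,\epsilon)$ for which Theorem 3.1 holds. In particular, we do not know whether the logarithm in (2) is needed.
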